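# Learning Linearized Models from Nonlinear Systems without Resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite sample guarantees for learning the linearization of a noisy nonlinear system typically rely on resetting the state near the reference point. We ask how far feedback can replace these resets. We consider one trajectory of length $T$, dynamics of smoothness $s\ge2$, and process noise of rank $r$. The minimax error has order $T^{-(s-1)/(2s+D)}$, where $D$ is the sum of the $r$ largest controllability indices of the noise and input channels taken together. This holds whenever the state and input dimensions add up to less than $s(2s+D)$. In higher dimensions a second obstacle appears: the equations that carry no noise must be learned well enough to steer. We show that the rate with $D$ replaced by $r\nu+r(\nu-1)/s$, where $\nu$ is the largest index, is achievable in every dimension. No smaller function of $r,\nu,s$ has this property, although $D\le r\nu$.

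## I. Introduction

Controllers for nonlinear plants are often designed from a linearization at an operating point. When this linearization must be learned from data, process noise causes two difficulties. It corrupts each measurement, and it pushes the state away from the place where measurements are informative.

Finite sample identification from one trajectory is well understood for linear systems [3]. There, degenerate noise and a large controllability index can make the sample complexity exponential in the dimension [4]. Guarantees for nonlinear systems with known features are available under both active [5] and random [6] inputs, and [7] treats linear models with Lipschitz unmodeled dynamics.

Without a parametric model, the rate depends on where samples can be placed. The gradient of an $s$-smooth function can be estimated at rate $T^{-(s-1)/(2s)}$ from freely chosen queries [8], and at rate $T^{-(s-1)/(2s+d)}$ from random points in dimension $d$ [9]. The paper [10] gives nonparametric mean-error bounds along a given trajectory. A controlled trajectory lies between these settings, since the input has partial authority over the sample locations.

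Closest to this work are the paper of Xin, Chiu and Sundaram [1] and its extension [2]. They reach error $O(N^{-1/4})$ from $N$ one-step experiments started near the origin. They also observe that least squares with random inputs fails on a single trajectory, and leave open what well-designed inputs could achieve. We address that question, with the following contributions.

- We determine the minimax rate over all adaptive inputs and all estimators, under a dimension condition that every single-input system satisfies. The controllability indices enter the exponent.
- We give a data acquisition algorithm whose exponent depends only on the noise rank, the largest index and the smoothness.
- We show that this exponent is sharp in high dimensions. Hence equations that are observed without any error can slow down learning by a power of $T$.

Section II fixes notation, and Section III states the problem and the algorithms. Section IV contains the analysis, Section V gives examples, and Section VI concludes.

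## II. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $A'$ for the transpose, $\nabla f$ for the Jacobian, $e_j$ for the standard unit vectors, and $\mathbb T=\mathbb R/\mathbb Z$.

Fix $s\ge2$ and let $\bar s=\lceil s\rceil-1$. A map belongs to $\mathcal H^s(\beta)$ if its value at $0$ and its derivatives of orders $1,\dots,\bar s$ are bounded by $\beta$, and its derivative of order $\bar s$ is $(s-\bar s)$-Hölder with constant $\beta$.

The constants $c,C>0$, and those in $O(\cdot)$, may change from line to line. They depend on the model class and on fixed auxiliary parameters, but not on $T$ or on the unknown dynamics. "With high probability" means with probability tending to one as $T\to\infty$, uniformly over the class.

## III. Problem Formulation and System Identification Algorithm

Consider the system
$$x_{k+1}=f(z_k)+Gw_k,\qquad z_k=(x_k,u_k)\in\mathbb R^{n+p},\qquad x_0=0.\tag{1}$$
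The matrix $G\in\mathbb R^{n\times r}$ is known and has rank $r\ge1$, and the $w_k$ are independent $\mathcal N(0,I_r)$ vectors. The learner observes the states and chooses each input from the past, possibly at random. After $T$ steps it must estimate $\Theta=[\nabla f(0)\ \ f(0)]$.

**Assumption 1.** There are known matrices $A,B$, with $(A,B)$ stabilizable and $(A,[G\ B])$ controllable, such that
$$f(z)=Ax+Bu+Gg(z)+\varphi(z),\qquad G'\varphi=0.$$
The unknown maps $g,\varphi\in\mathcal H^s(\beta)$ satisfy $\sup\|g\|\le\beta$ and $\sup\|\nabla\varphi\|\le\eta$. Here $\beta>0$ is arbitrary and $0<\eta\le\eta_0$, where $\eta_0$ is small and depends only on $(A,B,G)$.

**Remark 1.** The nonlinearity in the noisy equations may be large. The bound on $\nabla\varphi$ keeps the origin reachable, and it is vacuous when $r=n$. For $s=2$, the smoothness condition gives the quadratic remainder bound of [1].

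Let $\mathcal R(T)$ be the infimum of all $\varepsilon$ for which some input policy and estimator achieve $\|\hat\Theta-\Theta\|\le\varepsilon$ with probability at least $0.9$, for every $f$ satisfying Assumption 1.

Let $W_0=\{0\}$, $W_{j+1}=W_j+\operatorname{im}A^j[G\ B]$, and $m_j=\dim W_{j+1}-\dim W_j$. The sequence $m_j$ is nonincreasing, and $m_0\ge r$. The controllability indices [11] are $\kappa_i=\#\{j:m_j\ge i\}$. Put $\nu=\kappa_1$ and define
$$D=\sum_{i=1}^r\kappa_i=\sum_j\min(r,m_j)=r\kappa_r+n-\dim W_{\kappa_r},\qquad D^*=r\nu+\frac{r(\nu-1)}s.\tag{2}$$

**Plans.** Each transition reveals both $\varphi(z_k)$ and $v_k=g(z_k)+w_k$, since
$$x_{k+1}=Ax_k+Bu_k+Gv_k+\varphi(z_k).\tag{3}$$
For a sequence $a=(v_k,u_k)_{0\le k<\nu}$, let $\Phi_\varphi(x,a)$ be the state that (3) reaches from $x$.

The coordinates of $a$ act on $\Phi_0$ through the columns of $A^j[G\ B]$, $j<\nu$. Choose a basis of $W_{\kappa_r}$ among the columns with $j<\kappa_r$, and extend it by further columns to a basis of $\mathbb R^n$. Call the corresponding $n$ coordinates *selected*. Exactly $n-\dim W_{\kappa_r}$ of them belong to the first $\nu-\kappa_r$ steps.

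The *plan* $a_\varphi(x,y,a^\circ)$ is the solution of $\Phi_\varphi(x,a)=y$ whose unselected part is $a^\circ$. Given a model $\hat\varphi$, a *block aimed at $y$* applies the $\nu$ inputs of $a_{\hat\varphi}(x,y,0)$, where $x$ is the state at the start of the block.

**Nodes and models.** Let $\mu(z)$ list the monomials of degree at most $\bar s$. Fix nodes $\xi_j=(\xi_j^x,\xi_j^u)$, $1\le j\le J$, of norm at most $1/2$, such that no nonzero polynomial of this degree vanishes at all of them. By continuity, there is $\gamma\in(0,1/2)$ with
$$\textstyle\sum_j\mu(\tilde\xi_j)\mu(\tilde\xi_j)'\succeq cI\quad\text{whenever }\max_j\|\tilde\xi_j-\xi_j\|\le\gamma.\tag{4}$$

Fix a sequence of admissible maps $\varphi$ that is dense for locally uniform convergence. To *fit* with tolerance $h$ means to take as $\hat\varphi$ its first member that matches all recorded values $\varphi(z_k)$ to within $h$.

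Finally, fix an integer $H\ge1$ with $s^{H+1}\ge n+p$. Define the scales $\ell_0=1$ and $\ell_i=h^{s^{i-H-1}}$ for $1\le i\le H+1$. Thus $\ell_{i+1}=\ell_i^s$ for $1\le i\le H$, and $\ell_{H+1}=h$.

**Algorithm 1 (Data Acquisition).**
*Input:* scales $0<h\le q\le1$, round size $M$, and a mode (I or II).

Each round consists of $M$ attempts. After every attempt, apply $u=Kx$ until the state lies in $\Omega$, with $K,\Omega$ as in Lemma 2.

1. *Exploration round.* In each attempt, apply $\nu+1$ independent $\mathcal N(0,I)$ inputs. Then fit $\hat\varphi$.
2. *Training rounds $i=1,\dots,H$ (Mode II only).* In each attempt, run $i+1$ blocks aimed at $0$. Add independent $\mathcal N(0,\ell_i^2I)$ vectors to the inputs of the last two blocks. Fit $\hat\varphi$ again after the round.
3. *Sampling round.* In each attempt, draw a node $j$ uniformly and steer toward $y=q\xi_j^x$ as follows.
   - Mode I: apply $\mathcal N(0,I)$ inputs for $\nu-\kappa_r$ steps. Let $a^\circ$ consist of the unselected coordinates observed so far, followed by zeros. Apply the last $\kappa_r$ inputs of $a_{\hat\varphi}(x,y,a^\circ)$, where $x$ is the initial state of the attempt.
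   - Mode II: run $H$ blocks aimed at $0$, then one block aimed at $y$.

   If the resulting state is within $\gamma q$ of $y$, apply $q\xi_j^u$ and record this transition as a *hit* of node $j$.

**Algorithm 2 (System Identification Using the Hits).**
*Input:* the hits and an integer $M_0$.

1. Keep the first $M_0$ hits of every node, and regress $x_{k+1}$ on $\mu(z_k/q)$ by least squares.
2. Form $\hat\Theta$ from the linear coefficients divided by $q$ and the constant coefficient.

The output is zero if the time budget runs out or there are too few hits.

**Remark 2.** A plan prescribes noise values as well as inputs, so an attempt succeeds when the noise happens to follow the plan. The first $H$ blocks of Mode II make the state forget its past. The last block then starts in a thin set, along which an accurate model is affordable.

## IV. Theoretical Analysis

Lemmas 1–5 analyze the algorithms, and Lemmas 6–9 limit what any policy can do. The main results follow in Section IV-B.

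### A. Intermediate results

We use two elementary facts. First, given the past, $v_k$ is Gaussian with identity covariance and bounded mean. Its conditional density is therefore bounded below on bounded sets. Second, if each of $M$ attempts succeeds with conditional probability at least $\pi$, then at least $\pi M/2$ succeed, except with probability $e^{-\pi M/8}$.

**Lemma 1.** *Plans exist and are unique. They are Lipschitz in $(x,y,a^\circ)$ and bounded on bounded sets, uniformly in $\varphi$. Every $a$ with unselected part $a^\circ$ satisfies*
$$\|a-a_\varphi(x,y,a^\circ)\|\le C\|\Phi_\varphi(x,a)-y\|.\tag{5}$$
*If $\|\hat\varphi-\varphi\|\le E$ along the trajectory of $a_\varphi(x,y,a^\circ)$, then $\|a_{\hat\varphi}(x,y,a^\circ)-a_\varphi(x,y,a^\circ)\|\le CE$.*

*Proof.* By induction on the steps, $\Phi_\varphi-\Phi_0$ is bounded at the origin and is $C\eta$-Lipschitz, with $C$ depending only on $(A,B,G)$. As a function of the selected coordinates, $\Phi_0$ is affine and invertible. For small $\eta_0$, the contraction principle makes $\Phi_\varphi$ a bi-Lipschitz bijection in these coordinates. This gives existence, uniqueness and (5), and the Lipschitz and boundedness claims follow from (5).

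For the last claim, the same induction gives $\|\Phi_{\hat\varphi}(x,a_\varphi)-y\|\le CE$. Now apply (5) to $\hat\varphi$. ∎

**Lemma 2.** *There are a gain $K$ and a bounded set $\Omega\ni0$ such that, for $M=\lfloor cT\rfloor$ with $c$ small, Algorithm 1 finishes within $T$ steps with high probability.*

*Proof.* Choose $K$ and a norm with $\|A+BK\|_*\le1-3\lambda$ for some $\lambda>0$. For small $\eta_0$, the feedback $u=Kx$ gives
$$\mathbb E[\|x_{k+1}\|_*\mid\text{past}]\le(1-2\lambda)\|x_k\|_*+C.$$
The right side is at most $(1-\lambda)\|x_k\|_*$ outside $\Omega=\{\|x\|_*\le C/\lambda\}$.

An attempt starts in $\Omega$ and has bounded length, and plans grow at most linearly. The state at its end thus has bounded conditional mean norm. Hence the return to $\Omega$ takes more than $k$ steps with conditional probability at most $C(1-\lambda)^k$. The durations have a uniformly bounded conditional exponential moment, and Chernoff's bound applies to their sum. ∎

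From now on we analyze Algorithm 1 as if it always ran to completion.

**Lemma 3.** *(a) Let $h^{1/s}\le\ell\le1$. Suppose that the data contain a point within $\gamma\ell$ of $\bar z+\ell\xi_j$ for every $j$. Then every later fit satisfies*
$$\|(\hat\varphi-\varphi)(z)\|\le C(\ell+\|z-\bar z\|)^s\quad\text{for all }z.$$

*(b) Suppose that each sampling attempt hits each node with conditional probability at least $\pi$, and let $M_0=\lceil\pi M/2\rceil$. For $\delta\in(0,1)$, with probability at least $1-\delta-Je^{-\pi M/8}$,*
$$\|\hat\Theta-\Theta\|\le\underbrace{C\sqrt{\frac{\log(2/\delta)}{\pi Mq^2}}}_{\text{noise}}+\underbrace{Cq^{s-1}}_{\text{nonlinearity}}.$$

*Proof.* (a) Let $P$ be the Taylor polynomial of $\hat\varphi-\varphi$ at $\bar z$. It is $O(\ell^s)$ at the $J$ data points. By (4), all coefficients of $P(\bar z+\ell\,\cdot)$ are $O(\ell^s)$. Adding the Taylor remainder proves the claim.

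(b) Except with probability $Je^{-\pi M/8}$, every node has $M_0$ hits. The Gram matrix is then at least $cM_0I$ by (4). The Taylor remainders of $f$ are $O(q^s)$, so they contribute $O(q^s)$ to the coefficient error.

Whether a transition is kept is decided before its noise is drawn. At most $JM_0$ transitions are kept, and their regressors are bounded. Each entry of $\sum_{\text{kept}}w_k\mu(z_k/q)'$ is therefore sub-Gaussian with parameter $CM_0$. The noise contributes $C\sqrt{\log(2/\delta)/M_0}$ to the coefficient error. Dividing by $q$ gives the bound. ∎

**Lemma 4.** *(a) Fix a ball $\mathcal B$. If $h^{1/s}\le\ell\le1$ and $T\ell^{n+p}\ge T^c$, then with high probability every fit satisfies $\|\hat\varphi-\varphi\|\le C\ell^s$ on $\mathcal B$.*

*(b) If $\|\hat\varphi-\varphi\|\le Ch$ on a sufficiently large fixed ball, then Mode I steers to $y+O(h)$ with conditional probability at least $ch^D$.*

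*Proof.* (a) In an exploration attempt, $(a,u_\nu)$ has a density bounded below on bounded sets. Fix a bounded target $(y,u)$. For each $\|a^\circ\|\le1$, require the selected coordinates to be within $c\ell$ of $a_\varphi(x,y,a^\circ)$, and $u_\nu$ to be within $c\ell$ of $u$. By Fubini's theorem, $z_\nu$ is within $\gamma\ell$ of the target with probability at least $c\ell^{n+p}$.

Take a union bound over the targets $\bar z+\ell\xi_j$, with $\bar z$ in an $\ell$-net of $\mathcal B$. Then apply Lemma 3(a).

(b) Require $\|a^\circ\|\le1$, and require the $n-\dim W_{\kappa_r}$ early selected coordinates to be within $h$ of $a_{\hat\varphi}(x,y,a^\circ)$. By Fubini's theorem this has probability at least $ch^{n-\dim W_{\kappa_r}}$. Given this event, the last $\kappa_r$ vectors $v_k$ are within $h$ of their planned values with probability at least $ch^{r\kappa_r}$.

By Lemma 1, the realized sequence is then $a_\varphi(x,y,a^\circ)+O(h)$, so it ends at $y+O(h)$. The exponents add up to $D$ by (2). ∎

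The next result removes the need for an accurate model on a whole ball.

**Lemma 5.** *Let $h=cT^{-1/(2s+D^*)}$. With high probability, the training rounds produce a model with which Mode II steers to $y+O(h)$ with conditional probability at least $ch^{D^*}$, for all $\|y\|\le\ell_H$.*

*Proof. Step 1: contraction.* Write $a_\varphi(x)=a_\varphi(x,0,0)$. The *deviation* $\Delta$ of a block consists of the differences between its realized and planned $v_k$. Let $\Delta^+$ be the last difference and $\Delta^-$ the first $\nu-1$. Regarding these as increments of $a$, put
$$\Psi(x,\Delta)=\Phi_\varphi(x,a_\varphi(x)+\Delta)=G\Delta^++\int_0^1\nabla_a\Phi_\varphi\big(x,a_\varphi(x)+t\Delta^-\big)\Delta^-\,dt.$$
Since $s\ge2$, the derivative $\nabla\Phi_\varphi$ is bounded and Lipschitz. Consequently,
$$\|\Psi(x,\Delta)-\Psi(\bar x,\bar\Delta)\|\le C\|\bar\Delta^-\|\,\|x-\bar x\|+C\|\Delta-\bar\Delta\|.\tag{6}$$

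Put $\rho_j=\ell_j/\ell_{j-1}$, which is nonincreasing in $j$ because $s\ge2$. A *chain* is a sequence
$$\bar x_0=0,\qquad\bar x_j=\Psi(\bar x_{j-1},\bar\Delta_j),\qquad\|\bar\Delta_j^-\|\le\rho_j,\quad\|\bar\Delta_j^+\|\le1.$$
Chains are uniformly bounded. Deleting $\bar\Delta_1$ from a chain of length $i$ gives a chain of length $i-1$. By (6), this moves the endpoint by $O(\rho_2\cdots\rho_i)$. Hence
$$\bar x_i\text{ is within }O(\ell_{i-1})\text{ of the end of a chain of length }i-1.\tag{7}$$

*Step 2: following a chain.* For $j\ge1$, let $\Gamma_j$ be the bounded set of state–input pairs visited by the plans $a_\varphi(\bar x_j)$, over all chains. Fix a ball $\mathcal B$ containing $\Gamma_1$ and the trajectories of all plans $a_\varphi(x)$ with $x\in\Omega$.

Call $\hat\varphi$ *$i$-accurate* if $\|\hat\varphi-\varphi\|\le C\ell_1$ on $\mathcal B$ and
$$\|(\hat\varphi-\varphi)(z)\|\le C\big(\ell_j+\operatorname{dist}(z,\Gamma_j)\big)^s\quad\text{for all }z\text{ and }1\le j\le i.$$
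For such a model and $1\le j\le i$, Lemma 1 gives
$$a_{\hat\varphi}(x,y,0)=a_\varphi(x,y,0)+O(\ell_{j+1})\quad\text{if }\|x-\bar x_j\|+\|y\|=O(\ell_j).\tag{8}$$
The same holds for $j=0$ when $y=0$ and $x\in\Omega$ or $x=\bar x_1$.

Run blocks aimed at $0$ from a state in $\Omega$. Suppose that their deviations satisfy $\|\Delta_j-\bar\Delta_j\|\le\ell_j$ for some chain. By (6), (8) and $\rho_j\ell_{j-1}=\ell_j$, induction gives
$$\text{the state after }j\text{ blocks is }\bar x_j+O(\ell_j),\qquad j\le i+1.\tag{9}$$

*Step 3: training.* Apply Lemma 4(a) with $\ell=\ell_1^{1/s}$, for which $\ell^{n+p}\ge h$. It shows that all fits are $0$-accurate with high probability.

Suppose that round $i$ begins with an $(i-1)$-accurate model. Fix a node $\xi$ and a point $\bar z\in\Gamma_i$, visited at step $k\le\nu-1$ of the plan $a_\varphi(\bar x_i)$. By (9), with probability at least $c(\ell_1\cdots\ell_{i-1})^{r\nu}$, the state $x$ after $i-1$ blocks is $\bar x_{i-1}+O(\ell_{i-1})$.

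From this $x$, consider the two-block sequence
$$\bar a=\big(a_\varphi(x)+\bar\Delta_i,\ a_\varphi(\bar x_i)\big).$$
By (6), it reaches $\bar x_i+O(\ell_i)$ at step $\nu$, and hence $\bar z+O(\ell_i)$ at step $\nu+k$. Apply (5) to the $\nu$ steps preceding step $\nu+k$, and adjust the input at that step. This gives a sequence $\tilde a=\bar a+O(\ell_i)$ that reaches $\bar z+\ell_i\xi$ exactly. Any sequence within $c\ell_i$ of $\tilde a$ up to that step misses this point by at most $\gamma\ell_i$.

While the realized sequence stays this close to $\tilde a$, the planned inputs are within $O(\ell_i)$ of those of $\tilde a$. In block $i$ this follows from (8). In block $i+1$ it follows from (7), (8) and the Lipschitz continuity of $a_{\hat\varphi}$.

Because of the added Gaussian vectors, each input thus falls in its window with probability at least $c$. Each of the at most $2\nu-1$ vectors $v$ does so with probability at least $c\ell_i^r$. The attempt samples within $\gamma\ell_i$ of $\bar z+\ell_i\xi$ with probability at least
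$$c(\ell_1\cdots\ell_i)^{r\nu}\ell_i^{r(\nu-1)}\ge c\,h^{r\nu/(s-1)+r(\nu-1)/s}\ge c\,h^{D^*}.$$

The quantity $Th^{D^*}$ grows as a power of $T$. With high probability, the round therefore samples all nodes around all points of an $\ell_i$-net of $\Gamma_i$. By Lemma 3(a), all later fits are $i$-accurate.

*Step 4: sampling.* Require $\|\Delta_j^-\|\le\rho_j$ and $\|\Delta_j^+\|\le1$ for $j\le H$, and $\|\Delta_{H+1}\|\le h$. This event has probability at least
$$c(\rho_1\cdots\rho_H)^{r(\nu-1)}h^{r\nu}=ch^{D^*}.$$
On it, the realized deviations themselves define a chain. Now (9) and (8), with $j=H$, show that the last block ends at $y+O(h)$. ∎

We turn to lower bounds. The first step is the standard two-point method [12].

**Lemma 6.** *Let $h\le1$. Suppose that there is a possibly random admissible $\varphi$ such that, for $g=0$, every policy satisfies*
$$\mathbb E\,\#\{k<T:\|x_k\|\le h\}\le Ch^{-2s}.$$
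*Then $\mathcal R(T)\ge ch^{s-1}$.*

*Proof.* Fix a smooth $\mathbb R^r$-valued map $g_0$, supported in the unit ball, with $\nabla g_0(0)\ne0$. For small $c_1$, the map $g_1(z)=c_1h^sg_0(z/h)$ is admissible.

Compare the joint laws of $\varphi$ and the data under $g=0$ and $g=g_1$. By the chain rule, their Kullback–Leibler divergence is $\frac12\sum_k\mathbb E\|g_1(z_k)\|^2\le Cc_1^2$. For small $c_1$, Pinsker's inequality bounds their total variation distance by $1/2$.

For each $\varphi$, the two values of $\Theta$ differ by at least $ch^{s-1}$. An estimator with error below half this gap, with probability $0.9$, would force the total variation distance to be at least $0.8$. ∎

The ranks counted in the next proof are related to the dynamic cover problem of geometric control [13].

**Lemma 7.** *There is an admissible linear $\varphi$ such that, for $g=0$, every policy satisfies $P(\|x_k\|\le h)\le Ch^D$ for all $k\ge\nu$ and $h\le1$.*

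*Proof.* Let $\mathcal C=\operatorname{im}[G\ B]$. The map $A^j:\mathcal C\to W_{j+1}/W_j$ has rank $m_j$. Its restriction to a generic $r$-dimensional subspace of $\mathcal C$ has rank $\min(r,m_j)$, for all $j$ at once.

Choose an invertible $S$, close to $I$, such that $S\mathcal C=\mathcal C$ and $\operatorname{im}SG$ is such a subspace. Put $A_1=S^{-1}AS$. Let $\Pi_j$ be the orthogonal projection with kernel $S^{-1}W_j$. Then
$$\Pi_jA_1^i[G\ B]=0\quad(i<j),\qquad\operatorname{rank}\Pi_jA_1^jG=\min(r,m_j).$$

Let $\varphi(z)$ be the component of $(A_1-A)x$ orthogonal to $\operatorname{im}G$. It is admissible when $S$ is close enough to $I$. The system becomes $x_{k+1}=A_1x_k+Bu_k+G\tilde v_k$, where $\tilde v_k$ is conditionally Gaussian with identity covariance. For $j<\nu$,
$$\Pi_jx_k=\Pi_jA_1^j(A_1x_{k-j-1}+Bu_{k-j-1})+\Pi_jA_1^jG\tilde v_{k-j-1}.$$
The event $\|\Pi_jx_k\|\le h$ is thus decided at time $k-j$. Given everything before $w_{k-j-1}$, its probability is at most $Ch^{\min(r,m_j)}$. Multiply these bounds over $j$ and use (2). ∎

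The last two lemmas construct dynamics whose state cannot be confined to a thin set at small cost. Slicing a set and comparing the sizes of its slices is an idea from the arithmetic approach to the Kakeya problem [14], [15].

Fix integers $\bar k,Q\ge1$ and a large integer $b$. View complex numbers as real pairs. For $y\in\mathbb T$ and $X\in\mathbb T^d$, define the real vectors
$$\chi(y)=\big(b^{-ms}\exp(2\pi\mathrm i\,jb^my)\big)_{0\le m\le Q,\ 1\le j\le\bar k},\qquad\sigma(X)=\big(\exp(2\pi\mathrm iX_j)\big)_{j\le d},$$
$$F(y,X)=c_0\,\chi(y)\otimes\sigma(X).\tag{10}$$
The map $F$ lies in $\mathcal H^s(Cc_0)$, uniformly in $b$. The map $\sigma$ is bi-Lipschitz.

Let $Z$ be a closed subset of the torus in which $(y,F)$ takes values modulo one. For an integer $1\le t\le Q$, put $\theta=b^{-t}$. Let $\operatorname{Pre}_t(Z)$ consist of those $X$ for which, for some shift $a$, the set
$$Y=\{y\in\mathbb T:(y,a+F(y,X))\in Z\}$$
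has Lebesgue measure at least $\theta$. By compactness and Fatou's lemma, $\operatorname{Pre}_t(Z)$ is closed.

**Lemma 8.** *Suppose that $Z$ is covered by $N$ balls of radius $\rho\le1$. For large $b$, the set $\operatorname{Pre}_t(Z)$ is covered*

*(a) by at most $C\theta^{-4}(N\rho)^2$ balls of radius $C\rho/\theta$;*

*(b) for each $k\le\bar k$, by at most $C\theta^{-8k}(N\rho)^{1+1/k}$ balls of radius $C\rho\,\theta^{-s}b^k$.*

*The constants do not depend on $b,N,\rho$.*

*Proof.* For each $X\in\operatorname{Pre}_t(Z)$, fix a shift $a$ in the unit cube and its set $Y$. Remove from $Y$ all $y$ whose slice meets more than $N_1=4N\rho/\theta$ of the balls. By Markov's inequality, $Y$ still has measure at least $\theta/2$.

Call $(y_0,\dots,y_k)$ *$R$-good* if some linear map $\Lambda$ with $\|\Lambda\|\le R$ satisfies $\Lambda(\chi(y_j)-\chi(y_0))=e_j\in\mathbb R^k$ for $1\le j\le k$. Suppose that, for every $X$, the $R$-good tuples in $Y^{k+1}$ have measure at least $\pi_0$. We claim that, for a large constant $C_0$, every $C_0R\rho$-separated set $P\subset\operatorname{Pre}_t(Z)$ satisfies
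$$\pi_0|P|\le(CN_1)^{1+1/k}.\tag{11}$$

Assume that $P$ is nonempty. By averaging, one good tuple lies in $Y^{k+1}$ for all $X$ in a subset $P_1$ with $|P_1|\ge\pi_0|P|$. For $X\in P_1$, put $U=(\Lambda\otimes I)(a+F(y_0,X))$. Then
$$(\Lambda\otimes I)(a+F(y_j,X))=U+e_j\otimes c_0\sigma(X).$$
Round $U$ and $c_0\sigma(X)$ to the lattice of mesh $R\rho$, obtaining $\bar U=(\bar U_1,\dots,\bar U_k)$ and $\bar\sigma$.

The bounded vector $a+F(y_j,X)$ lies, modulo one, in the slice of $Z$ at $y_j$. Hence $\bar U$ and each $\bar U+e_j\otimes\bar\sigma$ take at most $CN_1$ values. For large $C_0$, the vector $\bar\sigma$ determines $X$.

Let $X$ be uniform on $P_1$, and let $\mathsf H$ denote Shannon entropy. By the chain rule, some $j$ satisfies
$$\mathsf H(\bar U_j\mid\bar U_1,\dots,\bar U_{j-1})\le k^{-1}\log(CN_1).$$
The vector $\bar U+e_j\otimes\bar\sigma$ determines $\bar U_1,\dots,\bar U_{j-1}$. Together with $\bar U_j$, it determines $X$. Thus $\log|P_1|\le(1+1/k)\log(CN_1)$, which proves (11). A maximal separated set gives a cover, so it remains to find good tuples.

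For (a), take $k=1$. Pairs in $Y^2$ at distance at least $\theta/8$ have measure at least $\theta^2/8$, and they are $(C/\theta)$-good.

For (b), consider the base-$b$ digits $\lfloor b\{b^my\}\rfloor$ at positions $m=0,\dots,t$. Call a digit value at a position *heavy* if it occurs on a part of $Y$ of measure at least $\theta/(4b(t+1))$. The points of $Y$ whose digits are all heavy have measure at least $\theta/4$.

If every position had at most $2k+1$ heavy values, this measure would be at most $((2k+1)/b)^{t+1}$. That is less than $\theta/4$ for large $b$. So some position $m$ has $2k+2$ heavy values, and hence $k+1$ that are pairwise nonadjacent modulo $b$.

Tuples with these digits have measure at least $c(\theta/b)^{k+1}$. For them, the points $\exp(2\pi\mathrm ib^my_j)$ are $(1/b)$-separated. Their Lagrange polynomials have degree $k$ and coefficients $O(b^k)$. Dropping the constant terms and taking real parts gives a map $\Lambda$ of norm at most $Cb^{ms+k}\le C\theta^{-s}b^k$. Now (11) and $b\le1/\theta$ give (b). ∎

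We cascade these maps. Put $d_0=1$. Let $F_i$ be the map (10) with $d=d_{i-1}$, and let $d_i-1$ be the dimension of its values.

**Lemma 9.** *Let $\alpha>0$ and $0<\varepsilon<1/4$. There are $L,\bar k,Q$, depending only on $s,\alpha,\varepsilon$, and a choice $b=b(\ell)$, such that the following holds for small $\ell$. Let $Z\subset\mathbb T^{d_L}$ be closed and covered by $\ell^{-\alpha}$ balls of radius $\ell$. Define*
$$V_L=\mathbf 1_Z,\qquad V_{i-1}(X)=\sup_a\mathbb E\,V_i\big(y,a+F_i(y,X)\big),\qquad y\sim\mathcal N(0,1).$$
*Then $\sup V_0\le C\ell^{1-4\varepsilon}$.*

*Proof.* The $V_i$ are upper semicontinuous, so the expectations are defined.

*Parameters.* Counting backward from layer $L$, arrange the layers in $I=\lceil32s/\varepsilon\rceil$ windows. Suppose that the first $j-1$ windows contain $L_j$ layers in total. Put $k_j=\lceil2^{L_j+2}(\alpha+4)/\varepsilon\rceil$, and give window $j$ exactly $k_j+1$ layers. This defines $L$. Set
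$$\bar k=k_I,\qquad\tau_0=\frac\varepsilon{L\bar k},\qquad Q=\lceil1/\tau_0\rceil,\qquad b=\lceil\ell^{-\tau_0}\rceil.$$

*Reduction to sets.* The density of $y$ modulo one is at most $2$. For a closed set $Z'$, one step of the recursion therefore maps $\mathbf 1_{Z'}$ to a function bounded by
$$2b^{-Q}+2\sum_{t=1}^Qb^{1-t}\,\mathbf 1_{\operatorname{Pre}_t(Z')}.$$
The recursion is monotone and sublinear, so
$$V_0\le Cb^{-Q}+C\sum_{t_1,\dots,t_L}b^{L-\sum t_i}\,\mathbf 1_{\operatorname{Pre}_{t_1}\cdots\operatorname{Pre}_{t_L}(Z)}.$$
Put $\tau_i=t_i\tau_0$. The sum has a bounded number of terms, and $L\tau_0\le\varepsilon$. It thus suffices to show that the iterated set is empty whenever $\sum\tau_i\le1-3\varepsilon$.

*Emptiness.* Say that a set has type $(\omega,\lambda)$ if it is covered by $O(\ell^{-\omega})$ balls of radius $O(\ell^\lambda)$. The set $Z$ has type $(\alpha,1)$. If $\lambda\ge\varepsilon$, Lemma 8 shows that a step with parameter $\tau\le1$ produces a set of both types
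$$\text{(a)}\ \ (2\omega+4,\ \lambda-\tau),\qquad\text{(b)}\ \ (\omega+\omega/k-\varepsilon+8k\tau,\ \lambda-s\tau-k\tau_0).$$

In some window $j$, the $\tau_i$ sum to at most $1/I$. Use (a) in the first $j-1$ windows, and (b) with $k=k_j$ in window $j$. Throughout these steps,
$$\lambda\ge1-\textstyle\sum\tau_i-s/I-L\bar k\tau_0\ge\varepsilon.$$

On entering window $j$ we have $\omega\le2^{L_j}(\alpha+4)\le k\varepsilon/4$. Within the window, the terms $8k\tau$ add up to at most $k\varepsilon/4$. By induction, $\omega\le(k-i)\varepsilon/2$ after $i$ of its steps, because $\omega/k\le\varepsilon/2$ at each step. After $k+1$ steps $\omega$ is negative, so the set is empty for small $\ell$. Its further preimages are empty too. ∎

### B. Main Results

All statements below hold for sufficiently large $T$.

**Theorem 1.** *Under Assumption 1,*
$$\mathcal R(T)\ge c\,T^{-\frac{s-1}{2s+D}}.$$
*If $n+p<s(2s+D)$, then Algorithms 1–2 in Mode I give the matching bound*
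$$\mathcal R(T)\le C\,T^{-\frac{s-1}{2s+D}}.$$
*If $\varphi$ is revealed to the learner, and in particular if $r=n$, both bounds hold for all $n,p$.*

*Proof.* Let $q=T^{-1/(2s+D)}$. By Lemma 7, the expected number of visits to the ball of radius $q$ is at most $\nu+CTq^D\le Cq^{-2s}$. Lemma 6 gives the lower bound. It uses one fixed $\varphi$, so revealing $\varphi$ does not affect it.

For the upper bound, take $h=c_1q$. Under the dimension condition, Lemma 4(a) applies with $\ell=h^{1/s}$. If $\varphi$ is revealed, use $\hat\varphi=\varphi$ instead.

The constant in the steering error of Lemma 4(b) does not depend on $c_1$. For small $c_1$, that error is at most $\gamma q$, so each node is hit with probability at least $cq^D$. Lemmas 2 and 3(b) give an error of order $(Tq^{D+2})^{-1/2}+q^{s-1}=2q^{s-1}$. ∎

**Theorem 2.** *Under Assumption 1, for all $n$ and $p$, Algorithms 1–2 in Mode II give*
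$$\mathcal R(T)\le C\,T^{-\frac{s-1}{2s+D^*}},\qquad D^*=r\nu+\frac{r(\nu-1)}s.$$

*Proof.* Take $q=T^{-1/(2s+D^*)}$ and $h=c_1q$. For large $T$ we have $q\le\ell_H=h^{1/s}$, so Lemma 5 applies to all targets. The constant in its steering error does not depend on $c_1$. For small $c_1$, each node is hit with probability at least $cq^{D^*}$. Apply Lemmas 2 and 3(b). ∎

To show that $D^*$ is sharp, let the nominal system consist of two delay lines of length $\nu$:
$$y^1_{k+1}=v_k\in\mathbb R^r,\qquad\zeta^1_{k+1}=u_k\in\mathbb R^p,\qquad(y^{i+1}_{k+1},\zeta^{i+1}_{k+1})=(y^i_k,\zeta^i_k)\quad(1\le i<\nu).\tag{12}$$
Here $A$ is nilpotent and all controllability indices equal $\nu$. Thus $D=r\nu$ for every $p$.

**Theorem 3.** *Let $s\ge2$, $r\ge1$, $\nu\ge2$ and $0\le d<D^*$. There is $p_0$ such that, for the nominal system (12) with $p\ge p_0$ and any $\beta,\eta>0$,*
$$\mathcal R(T)\ge c\,T^{-\frac{s-1}{2s+d}}.$$

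*Proof.* By increasing $d$, we may assume that $d=r\nu+(1-\varepsilon)(1-4\varepsilon)r(\nu-1)/s$ for some $\varepsilon\in(0,1/4)$. Put
$$h=T^{-1/(2s+d)},\qquad\ell=h^{(1-\varepsilon)/s},\qquad\alpha=4s(s+r\nu)+1.$$
Then $T\le\ell^{1-\alpha}$. Take $F_1,\dots,F_L$ from Lemma 9. Choose $p_0$ at least as large as both $2r\nu/\varepsilon$ and $r\sum_i(d_i-1)$. We verify the hypothesis of Lemma 6, so set $g=0$.

*Step 1: the system.* Reserve disjoint groups of coordinates of $\mathbb R^p$, indexed by $(j,i)$ with $1\le j\le r$ and $0\le i\le L$. Group $(j,i)$ has size $d_i-1$. To group $(j,i)$ of the equation for $\zeta^2$, with $i\ge1$, add
$$F_i\big(y^1_j,\ (y^\nu_j,\zeta^\nu_{(j,i-1)})\big).$$

Let $\tilde x=(y^i,\zeta^i)_{2\le i\le\nu}$. To the equation for $\zeta^1$, add
$$\psi(\tilde x)=c_0\ell^s\sum_m\omega_m\,\chi_0(\tilde x/\ell-m).$$
Here $m$ runs over the integer lattice, and the $\omega_m$ are independent and uniform on $[-1,1]^p$. The smooth bump $\chi_0$ equals one on $\{\|\cdot\|_\infty\le1/2\}$ and is supported in $\{\|\cdot\|_\infty<1\}$. For small $c_0$, these additions define an admissible random $\varphi$.

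Call time $k$ *stale* if $\|\tilde x_k-\tilde x_{k'}\|_\infty\le2\ell$ for some $k'<k$, and *fresh* otherwise.

*Step 2: stale times are rare.* Condition on $\psi$. Let $X_k^{j,i}\in\mathbb T^{d_i}$ be $(y^2_j,\zeta^2_{(j,i)})$ at time $k$, modulo one. Then
$$X_{k+2}^{j,i}=\big(w_{k,j},\ a+F_i(w_{k,j},X_{k+2-(\nu-1)}^{j,i-1})\big),\tag{13}$$
where $a$ is group $(j,i)$ of $u_k+\psi(\tilde x_k)$. Both $a$ and the last argument of $F_i$ are determined before $w_k$ is drawn.

Let $k\ge k_0=(L+1)\nu$. The vector $\tilde x_k$ determines the $r(\nu-1)$ variables $X_{k'}^{j,L}$ with $k-\nu+2\le k'\le k$. Tracing each of them back through (13) gives a cascade as in Lemma 9. Different cascades use different scalar noises, since they differ in $j$ or in time modulo $\nu-1$. All these noises are drawn at times at least $k-k_0$.

Suppose that $\tilde x_k$ is within $2\ell$ of some $\tilde x_{k'}$ with $k'\le k-k_0$. Then each cascade ends in a closed set that is known at time $k-k_0$ and is covered by $CT\le\ell^{-\alpha}$ balls of radius $\ell$.

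For each cascade, take its current value $V_i$, using $\sup V_0$ before it starts. The product of these values is a supermartingale, because cascades that advance at the same time use independent noises. By Lemma 9, the event has probability at most $C\ell^{(1-4\varepsilon)r(\nu-1)}$.

For each of the fewer than $k_0$ remaining times $k'$, closeness forces each of $w_{k-\nu},\dots,w_{k-2}$ to be within $2\ell$ of a previously determined vector. This has probability $O(\ell^{r(\nu-1)})$. Therefore
$$P(k\text{ is stale})\le C\ell^{(1-4\varepsilon)r(\nu-1)}=Ch^{d-r\nu}.$$
The event $\|x_{k+\nu}\|\le h$ requires $\|w_k\|,\dots,\|w_{k+\nu-1}\|\le h$. Hence
$$P(k\text{ is stale},\ \|x_{k+\nu}\|\le h)\le Ch^d.$$

*Step 3: steering from a fresh time fails.* Fix a lattice point $m$. Consider the event that $k$ is fresh and $m$ is nearest to $\tilde x_k/\ell$, with ties broken by a fixed rule. On this event the trajectory has not met the support of the $m$-th bump before time $k$. So the event, and $(x_k,u_k)$ on it, are functions of the random variables other than $\omega_m$.

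Moreover, on this event,
$$\zeta^\nu_{k+\nu}=\zeta^2_{k+2}=c_0\ell^s\omega_m+\big(\text{a function of }x_k,u_k,w_k\text{ and the other coefficients}\big).$$
Integrating over $\omega_m$ and summing over $m$ gives
$$P(k\text{ is fresh},\ \|x_{k+\nu}\|\le h)\le C(h/\ell^s)^p=Ch^{\varepsilon p}\le Ch^d.$$

The expected number of visits to the ball of radius $h$ is thus at most $C+CTh^d\le Ch^{-2s}$. Lemma 6 completes the proof. ∎

**Remark 3 (Interpretation of Theorems 1–3).**

*The value of feedback.* Suppose that the inputs are independent of the noise, as i.i.d. inputs of any variance are. Controllability is generic and is unchanged by feedback through $G$. So an arbitrarily small linear $\varphi$ makes the system controllable from $G$ alone. Given the inputs and $x_{k-n}$, the state $x_k$ then has a fixed nonsingular Gaussian covariance. Lemma 6, restricted to these policies, gives the lower bound $cT^{-(s-1)/(2s+n)}$. Under the condition of Theorem 1, feedback replaces $n$ by $D$. For generic matrices with $r+p\le n$, the indices differ by at most one, so $D$ is within $r$ of $nr/(r+p)$.

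*The dimension condition.* We always have $D\ge nr/(r+p)\ge n/(p+1)$. The condition of Theorem 1 therefore holds for every $n$ once $s\ge p+1$. This includes all single-input systems.

*The cost of learning to steer.* For the system (12), revealing $\varphi$ gives the rate with $D=r\nu$. Without this information, the dimension in the exponent tends to $r\nu+r(\nu-1)/s$ as $p$ grows. The values of $\varphi$ are measured exactly, but the state seldom returns to a place where they have been measured.

## V. Examples

The following rates are consequences of the theorems, with $s=2$.

### A. The pendulum

The first example of [1] has drift $(x_1+0.05x_2,\ x_2-0.49\sin x_1+0.05u)$ and full-rank noise. Absorbing the sine into $g$ verifies Assumption 1, and $D=2$. The minimax rate over the corresponding class is $T^{-1/6}$. A single trajectory can thus remove the error plateau observed in [1], but it cannot match the rate $T^{-1/4}$ available with resets.

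### B. Two-step delay lines

Take (12) with $r=1$ and $\nu=2$. Then $n=2p+2$, $D=2$ and $D^*=5/2$.

| Experiment | Error |
|---|---|
| Resets to chosen states [1], [2] | $O(T^{-1/4})$ |
| One trajectory, $\varphi$ revealed, any $p$ | order $T^{-1/6}$ |
| One trajectory, $\varphi$ unknown, $p\le3$ | order $T^{-1/6}$ |
| One trajectory, $\varphi$ unknown, any $p$ | $O(T^{-2/13})$, with a sharp exponent as $p\to\infty$ |
| One trajectory, inputs independent of the noise | at least $cT^{-1/(2p+6)}$ |

## VI. Conclusion and Future Work

We studied how well feedback can replace resets when learning a linearization. In moderate dimensions, the minimax rate is set by the sum of the $r$ largest controllability indices. In high dimensions, learning to steer has an additional cost, and the worst-case dimension in the exponent is exactly $r\nu+r(\nu-1)/s$.

For a fixed nominal system with $n+p\ge s(2s+D)$, our bounds in general only place that dimension between $D$ and $D^*$. The threshold $p_0$ in Theorem 3 is very large, and we have not tracked how the constants depend on the system. Locating the true transition, and treating dynamics with superlinear growth, are left for future work.
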